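# Many-Use Data Processing and a Metric for Coherent Quantum Channel Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract—** In Wilde's coherent discrimination game, a prover tries to distill a Bell state from two finite-dimensional channels applied in superposition. Wilde proved that a superchannel cannot increase the optimal success probability $p$. This paper extends that theorem to any number of channel uses and to supermaps that are merely positive. If $n$ pairs of channels have advantages $2p-1$ summing to $S$, then any such supermap, even one without definite causal order, produces an advantage of at most $S+O(S^{3/2})$, uniformly in $n$ and the dimensions. The leading coefficient and the exponent $3/2$ are optimal, and the correction vanishes for $n=1$. For two states processed by a quantum channel, I show that $p$ is preserved exactly when the states can be recovered. I also answer Wilde's open question: $p-1/2$ is not a metric on channels, but $(\sqrt{2p}-1)^{1/2}$ is.

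## I. Introduction

The usual way to compare two quantum channels is to ask how well one can guess which of them was applied. The optimal guessing probability is $(1+\delta)/2$, where $\delta$ is half of their diamond distance. Wilde [1] introduced a variant in which a qubit in superposition selects the channel, and the guesser must become maximally entangled with that qubit. Let $p$ be the optimal success probability of this game. The main theorem of [1] is that every superchannel $\Theta$ satisfies
$$p(\Theta(N^0),\Theta(N^1))\le p(N^0,N^1).\tag{1}$$

This inequality concerns one use of the unknown channel, processed in the same physical way under both hypotheses. The present paper strengthens it in three ways.

- Theorem 1 allows any number of uses and requires only positivity of $\Theta$. It contains (1) as a special case and is optimal to leading order.
- Theorem 2 identifies the cases of equality for two states processed by a channel.
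- Theorem 3 turns $p$ into a metric on channels. This settles the question posed at the end of [1] and gives a version of (1) in which the processing may depend on the hypothesis.

The starting point is an exact formula for $p$ in terms of the geometric Rényi divergence of order two. Fang and Fawzi [2] proved a chain rule for geometric Rényi divergences, and Katariya and Wilde [3] applied these divergences to channel discrimination. Recently Huang and Wilde [4] bounded them under processes without definite causal order, which is the work closest to Theorem 1. Applying a bound of that kind directly to each hypothesis gives $2S+O(S^2)$ here (Lemma 1), and so does not recover (1). Removing the factor of two requires treating the hypotheses jointly.

The triangle inequality in Theorem 3 was known for probability distributions [5], [6] and for quantum states [7, Theorem 4.1]; see also [8]. The channel case does not follow by optimizing over input states, as Appendix A shows.

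## II. Coherent Discrimination and Positive Supermaps

All systems are finite-dimensional, and $\|\cdot\|$ is the operator norm or the Euclidean norm. I identify a channel $\mathcal N_{A\to B}$ with its Choi operator $N=\mathcal N(|\Gamma\rangle\langle\Gamma|)$, where $|\Gamma\rangle=\sum_j|j\rangle_R|j\rangle_A$. Thus a channel is an operator $N\ge0$ with $\operatorname{Tr}_BN=I_R$. A state is a channel with trivial input.

In the game of [1], the verifier applies a unitary extension of $\mathcal N^0$ or $\mathcal N^1$ to the prover's input, controlled on a qubit in the state $|+\rangle$. The prover processes the output and returns it with an answer qubit. The verifier undoes the controlled unitary. He accepts if his environment has returned to its initial state and the two qubits pass a Bell test. By [1, Proposition 1],
$$2\sqrt{p(N^0,N^1)}=\sup\Big\|\sum_{i=0,1}(\mathcal N^i)^\dagger(P^i)\Big\|,\tag{2}$$
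where the supremum is over systems $E'$ and operators $P^i:RB\to RBE'$ with $\sum_iP^{i\dagger}P^i=I$. It is also shown there that $1/2\le p\le(1+\delta)/2$. Define
$$\Delta:=2p-1,\qquad \kappa:=\sqrt{2p},\qquad D:=\sqrt{\kappa-1}.$$
I call $\Delta\in[0,1]$ the *advantage*.

A *positive $n$-slot supermap* is a linear map $\Theta$ from operators on $R_1B_1\cdots R_nB_n$ to operators on $RB$ such that

1. $\Theta(X)\ge0$ whenever $X\ge0$, and
2. $\Theta(N_1\otimes\cdots\otimes N_n)$ is a channel whenever $N_1,\dots,N_n$ are channels.

This class contains superchannels, all parallel and adaptive circuits [9], and processes without definite causal order such as the quantum switch [10]. It also contains unphysical maps, such as transposition of the Choi operator.

## III. Example

For probability distributions $q^0,q^1$, Proposition 1 below gives
$$\kappa(q^0,q^1)=\sum_z\sqrt{\tfrac12\big(q^0(z)^2+q^1(z)^2\big)}.\tag{3}$$
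For instance, a bit that agrees with the hypothesis with probability $(1+x)/2$, where $x\in[0,1]$, has $\delta=x$ and $\Delta=x^2$.

The distributions $(1,0)$ and $(0,1)$ have advantage $1$. Each has advantage $(\sqrt5-1)/4<1/2$ against the uniform distribution. Hence $p-1/2$ violates the triangle inequality. The results below show that the advantage behaves instead like a squared distance.

## IV. Results

The proofs are given in the appendices.

### A. Variational expressions

For Hermitian $X$ and $M>0$, let
$$\chi(X|M):=(X-M)M^{-1}(X-M)=XM^{-1}X-2X+M\ge0.\tag{4}$$
Given channels $N^0,N^1$, put
$$L_M:=\tfrac12\sum_iN^iM^{-1}N^i,\qquad F_M:=\tfrac12\sum_i\chi(N^i|M).$$
For states $\rho,\sigma$ on $R$, with identities on $B$ implicit, put
$$f(\rho,\sigma):=\operatorname{Tr}\Big[\Big(\tfrac12\sum_i\sqrt\rho\,N^i\sigma N^i\sqrt\rho\Big)^{1/2}\Big].$$

**Proposition 1.** *For all channels $N^0,N^1$,*
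$$\kappa=\max_{\rho,\sigma}f(\rho,\sigma)=\tfrac12\inf_{M>0}\big(\|\operatorname{Tr}_BM\|+\|\operatorname{Tr}_BL_M\|\big),\tag{5}$$
$$\Delta=\inf\{\|\operatorname{Tr}_BF_M\|:\ M>0,\ \operatorname{Tr}_BM=I\},\tag{6}$$
$$2D^2=\inf\{\|\operatorname{Tr}_BF_M\|:\ M>0,\ \operatorname{Tr}_BM\propto I\}.\tag{7}$$

By (6), $\log 2p$ is the order-two geometric Rényi divergence [2] between $\frac12\sum_i|i\rangle\langle i|\otimes N^i$ and $\frac I2\otimes M$, minimized over channels $M$.

For states, (5) becomes
$$\kappa(\rho^0,\rho^1)=\operatorname{Tr}\sqrt{\tfrac12\big((\rho^0)^2+(\rho^1)^2\big)},\tag{8}$$
a quantity familiar from the Holevo–Curlander bounds [11]. For classical channels, $\kappa$ is the maximum of (3) over input symbols $y$. One inequality follows by taking $\rho=\sigma=|y\rangle\langle y|$ in (5), and the other by taking a diagonal $M$ in (6).

### B. Bounds on the advantage

**Proposition 2.** *For all pairs of channels, $\delta^2\le\Delta\le\delta$. Both bounds are attained for every $\delta\in[0,1]$. In particular, $p=1/2$ only if $N^0=N^1$.*

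The upper bound is from [1]. The lower bound improves the estimate $\Delta\ge(1+\delta)^2/2-1$ of [1], which is uninformative for $\delta\le\sqrt2-1$. For classical bounds of this type, see [12].

### C. Data processing under a positive supermap

**Theorem 1.** *Let $\Theta$ be a positive $n$-slot supermap, and let $N_k^0,N_k^1$ be channels for slot $k$. Set*
$$\Delta_k:=\Delta(N_k^0,N_k^1),\qquad \gamma_k:=\prod_{j\ne k}(1+2\Delta_j)-1.$$
*Then the advantage $\Delta_{\rm out}$ of the pair $\Theta(N_1^i\otimes\cdots\otimes N_n^i)$, $i=0,1$, satisfies*
$$\Delta_{\rm out}\le\sum_{k=1}^n\Delta_k\big(1+\sqrt{\gamma_k}\big)^2.\tag{9}$$

For $n=1$ we have $\gamma_1=0$, so (1) holds for every positive one-slot supermap. In general, with $S:=\sum_k\Delta_k$,
$$\Delta_{\rm out}\le S\big(1+\sqrt{e^{2S}-1}\big)^2=S+O(S^{3/2})\qquad(S\to0).\tag{10}$$
The bound does not depend on $n$ or on the dimensions. The next proposition shows that its leading coefficient and the order of its correction are optimal, and that positivity cannot be omitted.

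**Proposition 3.**

*(a) For any prescribed $\Delta_1,\dots,\Delta_n\in[0,1]$, there are classical states whose tensor products have $\Delta_{\rm out}\ge S-O(S^2)$.*

*(b) There is a classical adaptive two-slot example with*
$$\Delta_{\rm out}=\Delta_1+\Delta_2+(\sqrt2+o(1))\,\Delta_2\sqrt{\Delta_1}$$
*as $\Delta_1,\Delta_2\to0$ at arbitrary relative rates.*

*(c) There is a linear map that sends every qubit channel to a qubit channel and violates (1).*

### D. Equality for states

**Theorem 2.** *Let $\rho^0,\rho^1$ be states, and let $\Phi$ be a quantum channel. Then $p(\Phi(\rho^0),\Phi(\rho^1))=p(\rho^0,\rho^1)$ if and only if some quantum channel $\mathcal R$ satisfies $\mathcal R(\Phi(\rho^i))=\rho^i$ for $i=0,1$.*

The ordinary guessing probability lacks this property, because an optimal measurement preserves it. Equality for a single order-two divergence does not imply recoverability either [13]. Expression (8) is a Carlen–Lieb trace function with exponent two, and Jenčová and Ruskai [14] obtained equality conditions for exponents below two. The theorem does not extend to channels with nontrivial input (Appendix E).

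### E. A metric on channels

**Theorem 3.** *The function $D=(\sqrt{2p}-1)^{1/2}$ is a metric on the channels from $A$ to $B$. If $h(x)=o(\sqrt x)$ as $x\downarrow0$, then $h(\Delta)$ is not a metric, even on distributions of one bit.*

Theorems 1 and 3 together give, for any two positive one-slot supermaps with the same input and output systems,
$$D(\Theta^0(N^0),\Theta^1(N^1))\le D(N^0,N^1)+D(\Theta^0(N^1),\Theta^1(N^1)).$$
This reduces to (1) when $\Theta^0=\Theta^1$.

## V. Conclusion

The monotonicity theorem of [1] is the one-slot case of an inequality valid for every positive supermap. To leading order, coherent advantages at most add, whatever the causal structure of the processing. The success probability also detects reversibility on pairs of states and defines a metric on channels.

Two questions remain. One is the best coefficient of $\Delta_2\sqrt{\Delta_1}$ for two slots, where (9) gives $2\sqrt2$ and Proposition 3 gives $\sqrt2$. The other is whether $\sqrt\Delta$ is itself a metric. It lies between $\sqrt2\,D$ and $\sqrt{1+\sqrt2}\,D$.

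## Appendix A: Proof of Proposition 1

Write the norm in (2) as a maximum over unit vectors $|\psi\rangle=X|\Gamma\rangle$ and $|\phi\rangle=Y|\Gamma\rangle$, with $X:R\to R$ and $Y:R\to RE'$. Then $\rho=X^\dagger X$ and $\sigma=Y^\dagger Y$ range independently over all states, and
$$\sum_i\langle\phi|(\mathcal N^i)^\dagger(P^i)|\psi\rangle=\operatorname{Tr}[PT],\qquad P=\begin{pmatrix}P^0\\P^1\end{pmatrix},\quad T=\begin{pmatrix}XN^0Y^\dagger&XN^1Y^\dagger\end{pmatrix}.$$
The largest modulus over isometries $P$ is $\operatorname{Tr}\sqrt{TT^\dagger}$. By the polar decomposition of $X$, this equals $\sqrt2f(\rho,\sigma)$. The first equality in (5) follows.

For $G,H\ge0$, the additive form of Alberti's theorem [15, Section 3.2] states that
$$\operatorname{Tr}\big[(\sqrt GH\sqrt G)^{1/2}\big]=\tfrac12\inf_{M>0}\big(\operatorname{Tr}[GM]+\operatorname{Tr}[HM^{-1}]\big).$$
Therefore
$$f(\rho,\sigma)=\tfrac12\inf_{M>0}\big(\operatorname{Tr}[\rho M]+\operatorname{Tr}[\sigma L_M]\big).\tag{11}$$
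The objective is affine in $(\rho,\sigma)$, which ranges over a compact convex set. It is continuous and convex in $M$. Sion's minimax theorem thus exchanges the maximum and the infimum, giving the second equality in (5).

Let $\mu=\|\operatorname{Tr}_BM\|$. Adding $(\mu I-\operatorname{Tr}_BM)\otimes I_B/|B|$ to $M$ preserves $\mu$ and does not increase $L_M$. So we may require $\operatorname{Tr}_BM=\mu I$ in (5). For such $M$, equation (4) gives
$$\|\operatorname{Tr}_BF_M\|=\|\operatorname{Tr}_BL_M\|+\mu-2,$$
which proves (7). Since $L_{\mu M}=L_M/\mu$, optimizing the scale in (5) gives
$$1+\Delta=\inf\{\|\operatorname{Tr}_BL_M\|:\ M>0,\ \operatorname{Tr}_BM=I\}.\tag{12}$$
This is equivalent to (6). ∎

*Two different inputs are needed in (5).* For real $g$ with $g^2\le\tau\le1$, define the qubit channel
$$C_{\tau,g}=|00\rangle\langle00|+\tau|11\rangle\langle11|+(1-\tau)|10\rangle\langle10|+g\big(|00\rangle\langle11|+|11\rangle\langle00|\big).$$
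For the pair $C_{\tau,\pm g}$, with $\rho=\operatorname{diag}(1-\lambda,\lambda)$ and $\sigma=\operatorname{diag}(1-\nu,\nu)$,
$$f=\sqrt{(1-\lambda)(1-\nu+g^2\nu)}+\sqrt{\lambda\big(g^2(1-\nu)+\tau^2\nu\big)}+(1-\tau)\sqrt{\lambda\nu}.\tag{13}$$
By (11), $f$ is concave. It is also invariant under conjugating both states by the Pauli operator $Z$. Hence diagonal states suffice, with or without the constraint $\rho=\sigma$.

Take $g^2=\tau=\cos^2\theta_0$ with $0<\theta_0<\pi/2$. This is amplitude damping with or without a phase flip. Define $\theta\in[0,\theta_0]$ by $\sin^2\theta=(1-\tau)\nu$. Then
$$f=\sqrt{1-\lambda}\cos\theta+\sqrt\lambda\cos(\theta_0-\theta)\le\sqrt{1+\cos\theta_0\cos(2\theta-\theta_0)}.$$
The unique diagonal maximizer has $\lambda=1/2$ and $\nu=1/(2+2\sqrt\tau)\ne\lambda$. On the other hand, $f(\rho,\rho)$ is the value (8) for the output states of the probe $\sqrt\rho|\Gamma\rangle$. So $p$ for these channels strictly exceeds its maximum over pairs of output states.

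## Appendix B: Proof of Proposition 2

Preparing an optimal input for the diamond distance and performing an optimal measurement is a superchannel. It produces distributions $(q,1-q)$ and $(r,1-r)$ with $q-r=\delta$. By (1), (3), and the Euclidean triangle inequality,
$$\sqrt2\,\kappa\ge\|(q,r)\|+\|(1-r,1-q)\|\ge\|(1+\delta,1-\delta)\|.$$
Squaring gives $\Delta\ge\delta^2$. The noisy bit of Section III attains this bound.

For pure states with overlap of modulus $c$, equation (8) gives
$$\kappa^2=\tfrac12\big(\sqrt{1+c}+\sqrt{1-c}\big)^2=1+\sqrt{1-c^2}=1+\delta,$$
so they attain the upper bound. ∎

## Appendix C: Proof of Theorem 1

Fix numbers $a_k>\Delta_k$. By (6), there are channels $M_k>0$ with
$$\operatorname{Tr}_{B_k}\sum_i\chi(N_k^i|M_k)\le2a_kI.$$
By adding a suitable positive operator, we obtain operators $F_k^i\ge\chi(N_k^i|M_k)$ with $\operatorname{Tr}_{B_k}(F_k^0+F_k^1)=2a_kI$. Define
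$$L_k^i:=N_k^iM_k^{-1}N_k^i,\qquad H_k^i:=2N_k^i-M_k+F_k^0+F_k^1.$$
By (4),
$$H_k^i\ge L_k^i+F_k^{1-i}\ge0,\qquad \operatorname{Tr}_{B_k}H_k^i=(1+2a_k)I.\tag{14}$$
Write $N^i,M,L^i,H^i$ for the tensor products over all slots. A subscript $\hat k$ means that slot $k$ is omitted.

We first need an inequality of Choi [16], whose short proof I recall. With the spectral decomposition $M^{-1/2}N^iM^{-1/2}=\sum_xx\,\Pi_x$, positivity of $\Theta$ gives
$$\begin{pmatrix}\Theta(L^i)&\Theta(N^i)\\\Theta(N^i)&\Theta(M)\end{pmatrix}=\sum_x\begin{pmatrix}x^2&x\\x&1\end{pmatrix}\otimes\Theta(M^{1/2}\Pi_xM^{1/2})\ge0.$$
For $\epsilon\in(0,1)$, the operator $M_\epsilon=(1-\epsilon)\Theta(M)+\epsilon I/|B|$ is a positive definite channel. Replace the lower right block by the larger operator $M_\epsilon/(1-\epsilon)$ and take a Schur complement. This gives
$$\Theta(N^i)M_\epsilon^{-1}\Theta(N^i)\le\Theta(L^i)/(1-\epsilon).$$
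Using (12) and letting $\epsilon\to0$, we get $1+\Delta_{\rm out}\le\|\frac12\sum_i\operatorname{Tr}_B\Theta(L^i)\|$.

Choose a state $\sigma$ attaining this norm, and set $w(X):=\operatorname{Tr}[\sigma\,\Theta(X)]$. The functional $w$ is positive, equals $1$ on products of channels, and satisfies
$$1+\Delta_{\rm out}\le\tfrac12\sum_iw(L^i).\tag{15}$$
This already gives a product bound in the spirit of [2], [4].

**Lemma 1.** *Under the assumptions of Theorem 1, $1+\Delta_{\rm out}\le\prod_k(1+2\Delta_k)$.*

**Proof.** By (14), $w(L^i)\le w(H^i)=\prod_k(1+2a_k)$. Apply (15) and let $a_k\downarrow\Delta_k$. ∎

To improve on this, keep the first-order terms in the tensor product of (14). All discarded terms are positive semidefinite, so
$$H^i\ge L^i+\sum_kF_k^{1-i}\otimes L^i_{\hat k}.$$
Applying $w$ and averaging over $i$ gives
$$\prod_k(1+2a_k)\ge1+\Delta_{\rm out}+\sum_kW_k,\qquad W_k:=\tfrac12\sum_iw\big(F_k^{1-i}\otimes L^i_{\hat k}\big).\tag{16}$$

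Fix $k$. For an operator $X$ on the other slots and $j=0,1$, let
$$\varphi_j(X):=\frac{w(F_k^j\otimes X)}{2a_k}.$$
These functionals are positive. Their sum is $1$ on products of channels, because $(F_k^0+F_k^1)/(2a_k)$ is a channel. Thus $X\mapsto\operatorname{diag}(\varphi_0(X),\varphi_1(X))$ is a positive $(n-1)$-slot supermap whose output is a bit. By Proposition 2 and Lemma 1, its bias
$$\beta_k:=\varphi_0(N^0_{\hat k})-\varphi_0(N^1_{\hat k})$$
satisfies $\beta_k^2\le\gamma_k$. For $n=1$, the empty tensor products equal $1$ and $\beta_1=0$.

By (4), $L^i_{\hat k}\ge2N^i_{\hat k}-M_{\hat k}$. Hence
$$\begin{aligned}W_k&=a_k\big[\varphi_1(L^0_{\hat k})+\varphi_0(L^1_{\hat k})\big]\\&\ge a_k\big[2\varphi_1(N^0_{\hat k})+2\varphi_0(N^1_{\hat k})-1\big]\\&=a_k(1-2\beta_k)\ \ge\ a_k(1-2\sqrt{\gamma_k}).\end{aligned}$$
Insert this in (16) and let $a_k\downarrow\Delta_k$ to obtain
$$\Delta_{\rm out}\le\prod_k(1+2\Delta_k)-1-\sum_k\Delta_k(1-2\sqrt{\gamma_k}).\tag{17}$$
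Finally,
$$\prod_k(1+2\Delta_k)-1\le\sum_k\Delta_k(2+\gamma_k).$$
Indeed, the linear terms agree. Each monomial $\prod_{j\in J}2\Delta_j$ with $|J|\ge2$ has coefficient $1$ on the left and $|J|/2$ on the right. Substituting in (17) proves (9). ∎

## Appendix D: Proof of Proposition 3

**(a)** Let state $k$ reveal the hypothesis with probability $\epsilon_k$ and show an erasure symbol otherwise. With $c=\sqrt2-1$, equation (3) gives $\kappa_k=1+c\epsilon_k$. So $\Delta_k=2c\epsilon_k+c^2\epsilon_k^2$, which takes every value in $[0,1]$.

The tensor products have $\kappa_{\rm out}=1+c\big(1-\prod_k(1-\epsilon_k)\big)$. Put $m=\sum_k\epsilon_k\le S/(2c)$. Then
$$\Delta_{\rm out}\ge2c(m-m^2/2)\ge S-(c+c^2)m^2=S-O(S^2).$$

**(b)** Under hypothesis $i$, slot 1 emits a bit $y$ that equals $i$ with probability $(1+x)/2$. Thus $\Delta_1=x^2$. Slot 2 takes a bit $y$ as input. It clicks with probability $\epsilon$ if $y\ne i$, and it never clicks if $y=i$. Thus
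$$\kappa_2=\frac{\epsilon+\sqrt{1+(1-\epsilon)^2}}{\sqrt2},\qquad \Delta_2=(\sqrt2-1)\epsilon+O(\epsilon^2).$$
Feed the output of slot 1 into slot 2 and keep both outputs. By (3),
$$\kappa_{\rm out}=\frac{(1-x)\epsilon+\sqrt{(1+x)^2+(1-x)^2(1-\epsilon)^2}}{\sqrt2}.$$
The function $\Delta_{\rm out}-\Delta_1-\Delta_2$ is analytic near $(x,\epsilon)=(0,0)$ and vanishes on both axes. Its $x$-derivative at $x=0$ is $(2-\sqrt2)\epsilon+O(\epsilon^2)$. It therefore equals $(2-\sqrt2+o(1))x\epsilon$, which is the claim.

**(c)** For a qubit channel $N$, let $x=\langle01|N|01\rangle$ and $y=\langle11|N|11\rangle$, both in $[0,1]$. Define
$$\Theta(N)=C_{\tau,g},\qquad \tau=(x+y)/2,\qquad g=(x-y)/\sqrt2.$$
This is a channel, since $g^2\le|x-y|/2\le\tau\le1$. The map is affine, and multiplying its constant term by $\operatorname{Tr}[N]/2$ makes it linear without changing its values on channels.

Take the two classical channels with $(x,y)=(\frac14\pm u,\frac14\mp u)$. They have
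$$\kappa=\sqrt{\tfrac1{16}+u^2}+\sqrt{\tfrac9{16}+u^2}=1+\tfrac83u^2+O(u^4).$$
Their images are $C_{1/4,\pm\sqrt2u}$. Setting $\lambda=\nu=1/4$ in (13) gives
$$\kappa_{\rm out}\ge\sqrt{\tfrac9{16}+\tfrac38u^2}+\sqrt{\tfrac1{256}+\tfrac38u^2}+\tfrac3{16}=1+\tfrac{13}4u^2+O(u^4).$$
Since $13/4>8/3$, inequality (1) fails for small $u\neq0$. ∎

## Appendix E: Proof of Theorem 2

If $\mathcal R$ exists, then equality follows by applying (1) twice.

For the converse, restrict the input to the support of $\rho^0+\rho^1$ and the output to the support of $\Phi(\rho^0+\rho^1)$. A recovery channel on that subspace extends to the whole output space. Set
$$M=\Big(\tfrac12\sum_i(\rho^i)^2\Big)^{1/2}>0,\qquad P_i=\rho^iM^{-1}/\sqrt2.$$
Then
$$\sum_iP_i^\dagger P_i=I,\qquad \sum_iP_iM^2P_i^\dagger=M^2,\qquad P_i^\dagger=M^{-1}P_iM.\tag{18}$$
Define $\widetilde M$ and $Q_i$ in the same way from the states $\Phi(\rho^i)$. They satisfy the corresponding identities.

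Let $K_\ell$ be Kraus operators of $\Phi$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Expanding the squares gives
$$\sum_{i,\ell}\|(Q_iK_\ell-K_\ell P_i)M^{1/2}\|_2^2=2\operatorname{Tr}M-\sqrt2\sum_i\operatorname{Tr}[Q_i\Phi(\rho^i)]=2(\operatorname{Tr}M-\operatorname{Tr}\widetilde M).$$
By (8), equality of the success probabilities therefore places every $K_\ell$ in the linear space
$$\mathcal S=\{K:\ Q_iK=KP_i\text{ for }i=0,1\}.$$
It follows that $Q_i\Phi(M)=\Phi(\rho^i)/\sqrt2=Q_i\widetilde M$. Multiplying by $Q_i^\dagger$ and summing gives $\Phi(M)=\widetilde M$.

Now let $K\in\mathcal S$ and $Z=\widetilde M^{-1}KM$. The last identity in (18) gives $Q_i^\dagger Z=ZP_i^\dagger$, so $\sum_iQ_i^\dagger ZP_i=Z$. The other two identities then give
$$\sum_i\|(Q_iZ-ZP_i)M\|_2^2=\|ZM\|_2^2+\|ZM\|_2^2-2\|ZM\|_2^2=0.$$
Thus $\mathcal S$ is invariant under $K\mapsto\widetilde M^{-1}KM$. This map is positive definite for the Hilbert–Schmidt inner product, so its inverse square root is a polynomial in it. Hence $\widetilde M^{1/2}K_\ell M^{-1/2}\in\mathcal S$, which rearranges to
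$$\widetilde M^{-1/2}\Phi(\rho^i)\widetilde M^{-1/2}K_\ell=K_\ell M^{-1/2}\rho^iM^{-1/2}.$$
Multiply on the left by $K_\ell^\dagger$ and sum over $\ell$. This shows that the Petz map [17]
$$\mathcal R(X)=M^{1/2}\Phi^\dagger\big(\widetilde M^{-1/2}X\widetilde M^{-1/2}\big)M^{1/2}$$
recovers both states. It is a channel because $\Phi(M)=\widetilde M$. ∎

To see that the restriction to states is needed, take slot 2 of Appendix D(b) with $0<\epsilon<1$. Fixing the input $y=0$ preserves $p$. The resulting states satisfy $(1-\epsilon)\rho^0\le\rho^1$, and any further processing preserves this relation. The original channels violate it on input $y=1$, so they cannot be recovered.

## Appendix F: Proof of Theorem 3

The main step builds an operator $M$ for one side of a triangle from operators for the other two sides.

**Lemma 2.** *Let $X_1,X_2,Y$ be Hermitian, let $M_1,M_2>0$, and let $s,t>0$ with $s+t=1$. Define*
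$$F_j=\tfrac12\big[\chi(X_j|M_j)+\chi(Y|M_j)\big],\qquad M=tM_1+sM_2+sF_1+tF_2.$$
*Then*
$$F:=\tfrac12\big[\chi(X_1|M)+\chi(X_2|M)\big]\le F_1/t+F_2/s.$$

**Proof.** Put
$$U_j=\frac{X_j-Y}2,\quad V_j=\frac{X_j+Y}2-M_j,\quad U=\frac{X_1-X_2}2,\quad V=\frac{X_1+X_2}2-M.$$
Then
$$F_j=U_jM_j^{-1}U_j+V_jM_j^{-1}V_j,\qquad F=UM^{-1}U+VM^{-1}V.$$
Since $Y=M_j+V_j-U_j$ for both $j$, we also have
$$U=U_1-U_2,\qquad V=(tV_1+sU_1-sF_1)+(sV_2+tU_2-tF_2).\tag{19}$$

For Hermitian $H$, write $H[u,u']=\operatorname{Re}\langle u|H|u'\rangle$ and $H[u]=H[u,u]$. For vectors $v,\xi,\eta$, define
$$\begin{aligned}T_1(v,\xi,\eta):={}&F_1[v]/t+s\big(F_1[\xi]+F_1[\eta]+2F_1[v,\eta]\big)\\&-2U_1[v,\xi+s\eta]-2tV_1[v,\eta]\\&+t\big(M_1[\xi]+M_1[\eta]\big)+2st\,Y[\xi,\eta].\end{aligned}$$
Define $T_2$ by changing the index to $2$ and exchanging $s$ and $t$. In the sum $T_1(v,\xi,\eta)+T_2(v,-\xi,\eta)$, the terms containing $Y$ cancel. By (19), the sum equals
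$$F_1[v]/t+F_2[v]/s+M[\xi]-2U[v,\xi]+M[\eta]-2V[v,\eta].$$
At $\xi=M^{-1}Uv$ and $\eta=M^{-1}Vv$, this is $(F_1/t+F_2/s-F)[v]$. By symmetry, it suffices to prove that $T_1\ge0$ for all vectors.

Replace each operator $H$ in $T_1$ by $M_1^{-1/2}HM_1^{-1/2}$ and each vector $u$ by $M_1^{1/2}u$. We may thus assume that
$$M_1=I,\qquad F_1=U_1^2+V_1^2,\qquad Y=I+V_1-U_1.$$
With $r=1-st>0$ and $z=v+st\eta$, we have the identity
$$\begin{aligned}T_1={}&\tfrac1t\|U_1z-t\xi-st\eta\|^2+s\|U_1\xi\|^2+\tfrac sr\|rU_1\eta+st\eta\|^2\\&+\tfrac1t\|V_1z-t^2\eta\|^2+s\|V_1\xi+t\eta\|^2+\tfrac sr\|rV_1\eta+t^2\eta\|^2\\&+\tfrac{s^2t^3}r\|\eta\|^2.\end{aligned}$$
To check it, compare terms by their degree in $U_1,V_1$.

- The quadratic terms on the right are $F_1[z]/t+sF_1[\xi]+srF_1[\eta]$. They match the left side because $s^2t+sr=s$.
- The linear terms on both sides are
$$-2U_1[v,\xi+s\eta]-2tV_1[v,\eta]+2st(V_1-U_1)[\xi,\eta].$$
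- The constant terms on both sides are $t\|\xi\|^2+2st\operatorname{Re}\langle\xi|\eta\rangle+t\|\eta\|^2$. Indeed, $s^2+t^2+st=r$, so the coefficient of $\|\eta\|^2$ on the right is
$$s^2t+t^3+st^2+\frac{st^2(s^2+t^2+st)}r=t(s+t)^2=t.$$

Hence $T_1\ge0$. ∎

Now let $X_1,X_2,Y$ be channels, and fix $b_j>2D(X_j,Y)^2$. By (7), choose $M_j>0$ with $\operatorname{Tr}_BM_j=\mu_jI$ and $\operatorname{Tr}_BF_j\le b_jI$. Let $M$ be as in Lemma 2, and put $\mu=t\mu_1+s\mu_2$. Then
$$\|\operatorname{Tr}_BM\|\le\mu+sb_1+tb_2.$$
For the pair $X_1,X_2$, Lemma 2 gives
$$0\le L_M=F+X_1+X_2-M\le X_1+X_2-tM_1-sM_2+(\tfrac1t-s)F_1+(\tfrac1s-t)F_2.$$
The coefficients of $F_1$ and $F_2$ are positive, so
$$\|\operatorname{Tr}_BL_M\|\le2-\mu+(\tfrac1t-s)b_1+(\tfrac1s-t)b_2.$$
Adding the two norm bounds and using (5) yields
$$2D(X_1,X_2)^2\le b_1/t+b_2/s.$$
For $t=\sqrt{b_1}/(\sqrt{b_1}+\sqrt{b_2})$, the right side is $(\sqrt{b_1}+\sqrt{b_2})^2$. Letting $b_j\downarrow2D(X_j,Y)^2$ proves the triangle inequality. Symmetry is clear from (5), and Proposition 2 shows that $D$ vanishes exactly on equal channels.

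For the last assertion, divide the Bernoulli parameters from $1/4$ to $3/4$ into $m$ equal steps. Taking $M$ in (6) to be the midpoint of a step shows that each step has $0<\Delta\le1/(3m^2)$. If $h(\Delta)$ were a metric with $h(x)=o(\sqrt x)$, the distance between the two endpoints would be at most $m\cdot o(1/m)$. This tends to zero, although the endpoints are distinct. ∎
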